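# Nearly dimension-free estimators of gradients of non-smooth functions with(out) non-independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study constructs gradient estimators for functions of $d$ possibly dependent variables that are only Lipschitz for the $\ell_p$-norm, $2\le p\le\infty$. Put $\kappa=\min\{2p,1+\lceil\log_2d\rceil\}$. The first estimator averages $N$ samples, each costing $O(\kappa)$ function evaluations in expectation. At every bandwidth, it is exactly unbiased for the usual stochastic surrogate of the gradient and has variance $O(\kappa d^{2/p}/N)$. The rate $d^{2/p}/N$ was recently claimed for an $\ell_p$-spherical estimator, whose worst-case error is shown here to be at least $(d-1)/N$. A pruned version of the new estimator has mean squared error (MSE) $O((\log^3d/n)^{1-2/p})$ at an expected cost of $n\le d$ evaluations. For $n$ at most polynomial in $d$, no estimator improves on the order $\min(n,d)^{2/p}/n$. The minimax rate is thus determined up to constants for fixed $p$ and $n\ge d$, and up to logarithms otherwise. Both estimators use function values only through comparisons with random thresholds.

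**Keywords:** Dependent variables; Gradients; Non-smooth functions; Branching processes; Minimax rates.

## 1. Introduction

When the inputs of a model $f$ are dependent, the appropriate gradient is $grad f=G^{-1}\nabla f$, where the tensor metric $G$ is computed from the law of the inputs [2, 3]. If only values of $f$ are available, one usually replaces $\nabla f$ by a local average, called the surrogate, and estimates it by Monte Carlo. The surrogate remains meaningful when $f$ is not differentiable.

The standard estimators are linear in the function values. With $n$ evaluations their variance is of order $d/n$, and Lipschitz continuity suffices for this at any bandwidth [4, 5]. Comparisons and optimized perturbations are given in [6, 7]. Recent coordinate-wise and design-based schemes spend a number of evaluations of order $d$ per gradient [8, 9].

Smaller errors are possible if $f$ is Lipschitz for the $\ell_p$-norm with $p>2$. Its gradients then lie in an $\ell_q$-ball, where $1/p+1/q=1$. The classical thresholding argument [10], applied to a linear estimator, gives the rate $(\log d/n)^{1-q/2}$; see [11] for the Lasso in gradient estimation. Compressed sensing [12–14] is faster, and reaches $(\log\log(d/n)/n)^{1-2/p}$ on linear functions [15]. However, it reads all finite differences as linear measurements of one vector, so $f$ must be nearly affine at the scale of the steps.

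Lamboni [1, Theorem 1] states the bound $M_2^2h^2+K_pM_1^2d^{2/p}/N$ for the MSE of a linear estimator with $\ell_p$-spherical directions. Here $h$ is the bandwidth, and $M_1,M_2$ are the Euclidean Lipschitz and smoothness constants. The variance term involves neither $h$ nor $M_2$. For $p>2$ this bound is not correct, and Proposition 1 shows that both the estimator and the norm defining $M_1$ have to change.

This paper proves a bound of that form, with explicit constants, for a new nonlinear estimator and with $M_1$ the $\ell_p$-Lipschitz constant. No smoothness is needed for the variance term. The rate is then improved when $n\ll d$, and a minimax lower bound is proved. For $p=\infty$, a class containing maxima and order statistics, the rates $d/n$ and $\sqrt{\log d/n}$ above become $\log^2d/n$. Table 1 gives a summary.

| Method | Needs $f$ nearly affine | Unbiased for the surrogate | MSE at cost $n$ |
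|---|---|---|---|
| Linear Monte Carlo [4, 5] | no | yes | $d/n$ |
| The same, thresholded as in [10] | no | no | $(\log d/n)^{1-q/2}$ |
| Compressed sensing [15] | yes | no | $(\log\log(d/n)/n)^{1-2/p}$ for linear $f$ |
| Theorem 1 | no | yes | $\kappa^2d^{2/p}/n$ |
| Theorem 2, $n\le d$ | no | no | $(\log^3d/n)^{1-2/p}$ |
| Lower bound, Theorem 3 | | | $\min(n,d)^{2/p}/n$ |

*Table 1. Orders of the MSE about the surrogate, for $G=\mathcal I$ and unit $\ell_p$-Lipschitz constant.*

Several ingredients come from earlier work.

- Bisection between two points with different values locates influential variables in junta testing [16]. It also samples sparse subgradients in submodular minimization [17], where sign information prevents cancellations.
- The pruning of a search tree follows Kushilevitz and Mansour [18].
- The variance bound uses the level-one inequality [19].
- The lower bound uses Bakhvalov's average-case method and a vector version of Vybíral's inequality for Schur products [20].

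The new ingredient is a branching form of bisection whose mean measure is known exactly for an arbitrary function.

Section 2 defines the surrogate and the estimator. Section 3 treats the bias, the MSEs and their optimality. Section 4 discusses computation, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Surrogates of dependent gradients and their estimators

### 2.1. Notation

Throughout, $d\ge2$, $p\in[2,\infty]$ and $1/p+1/q=1$. Set
$$D:=\lceil\log_2d\rceil,\qquad \kappa:=\min\{2p,\,D+1\}\ge2 .$$
The spectral and Frobenius norms are $\|\cdot\|_s$ and $\|\cdot\|_F$. The letters $C,c$ denote positive absolute constants.

The vector $V$ is uniform on $[-1,1]^d$. For $I\subset\{1,\dots,d\}$, *redrawing $I$* means replacing the coordinates in $I$ by new independent uniform variables. Redrawing $I$ in $V$ gives $V^I$.

Estimators are measurable, may be randomized, and may choose their evaluation points sequentially. The *cost* of an estimator is its expected number of evaluations.

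### 2.2. Dependent gradients

Fix $x\in\mathbb R^d$. Following [2],
$$grad f(x):=G^{-1}\nabla f(x),$$
where $G=G(x)$ is the known tensor metric and $G^{-1}$ is its generalized inverse. Independent inputs correspond to $G=\mathcal I$.

### 2.3. Stochastic surrogate and branching estimator

For a half-width $t>0$, define
$$g(v):=\frac{f(x+tv)-f(x)}{t},\qquad \theta:=3\,\mathbb E[g(V)V],\qquad \widetilde{grad f}(x):=G^{-1}\theta .$$
This is the one- or two-point surrogate of [1, 3] for independent uniform perturbations.

Form a binary tree with root $\{1,\dots,d\}$ by repeatedly cutting each set into two parts whose sizes differ by at most one. The leaves are the singletons, and the depth is $D$. Given a threshold $s$, a *particle at the node $I$* is a pair $(u^+,u^-)$ of points of $[-1,1]^d$ that agree outside $I$ and satisfy
$$g(u^-)\le s<g(u^+).$$
Let $B>0$ be a known bound for $|g|$ on the cube.

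**Algorithm 1 (one sample $Y$).**

1. Draw $s$ uniformly from $[-B,B]$, and draw two independent uniform points $u^+,u^-$. If $(u^+,u^-)$ is a particle, place it at the root. Otherwise return $Y=0$.
2. For every particle $(u^+,u^-)$ at a non-leaf node, and each child $J$ of that node, make two trials.
   - Redraw $J$ in $u^+$ to get $w$. If $g(w)\le s$, place $(u^+,w)$ at $J$.
   - Redraw $J$ in $u^-$ to get $w'$. If $g(w')>s$, place $(w',u^-)$ at $J$.
3. Each particle at a leaf outputs $u^+-u^-$. Return the sum $Y$ of these outputs.

With independent samples $Y^{(1)},\dots,Y^{(N)}$, the estimator is
$$\widehat{grad f}(x):=\frac{6B}{N}\,G^{-1}\sum_{j=1}^NY^{(j)}. \tag{1}$$

## 3. Convergence analysis

### 3.1. Dimension-free upper bound of the bias

Write $F_s:=\mathbf 1\{g>s\}$, and let $\mathbb E_s$ denote expectation given the threshold. Although the search depends on the observed values, its particles have a simple mean measure.

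**Lemma 1.** *Let $g$ be Borel. For every node $I$ and bounded Borel function $\varphi$,*
$$\mathbb E_s\sum_{\text{particles at }I}\varphi(u^+,u^-)=\mathbb E\big[\varphi(V,V^I)\,F_s(V)\,(1-F_s(V^I))\big].$$
*In particular, $\mathbb E_sY=\mathbb E[F_s(V)V]$.*

*Proof.* See Appendix A. ∎

**Assumption (A1).** On $x+[-t,t]^d$, $\ |f(y)-f(z)|\le M_1\|y-z\|_p$.

**Assumption (A2).** For all $y$, $\ |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le M_2\|y-x\|_2^2$.

Assumption (A2) serves only to compare the surrogate with the gradient at $x$.

**Corollary 1.** *If $g$ is Borel and $|g|\le B$, then (1) is unbiased for $\widetilde{grad f}(x)$. If also (A2) holds and $t=h/(\sqrt3\,d\,\|G^{-1}\|_s)$, then*
$$\|\widetilde{grad f}(x)-grad f(x)\|_2\le M_2h .$$

*Proof.* Since $\int_{-B}^BF_s\,ds=g+B$, Lemma 1 gives $6B\,\mathbb EY=\theta$. The functions $\sqrt3V_i$ are orthonormal, so Bessel's inequality gives
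$$\|3\,\mathbb E[\psi(V)V]\|_2^2\le3\,\mathbb E\,\psi(V)^2 \tag{2}$$
for every square-integrable $\psi$. Apply this to $\psi(v)=g(v)-\langle\nabla f(x),v\rangle$, which is bounded by $M_2td$. ∎

### 3.2. Mean squared errors

The following two elementary facts explain why a nonlinear estimator and the $\ell_p$-norm are needed.

**Proposition 1.** *Let $G=\mathcal I$, and consider the functions $f(y)=\langle a,y\rangle$.*

*(i) Suppose an estimator equals $Ha$, where the random matrix $H$ does not depend on $a$, has rank at most $n$, and has mean $\mathcal I$. Then its MSE is at least $d/n-1$ for some coordinate vector $a$.*

*(ii) Every estimator using at most $n\le d$ evaluations has worst-case MSE at least $1-n/d$ over $\|a\|_2=1$.*

*Proof.* (i) The average MSE over the coordinate vectors is $d^{-1}\mathbb E\|H\|_F^2-1$. Moreover, $\mathbb E\|H\|_F^2\ge\mathbb E(\operatorname{tr}H)^2/n\ge d^2/n$.

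(ii) Draw $a$ uniformly from the sphere, and orthonormalize the successive queries. The answers have the law of $n$ coordinates of $a$. Given them, the remaining component of $a$ is symmetric. Its mean square is $1-n/d$. ∎

One sample of the estimator of [1] satisfies (i) with $n=1$. Its MSE with $N$ samples is therefore at least $(d-1)/N$ on a coordinate function, which is $1$-Lipschitz for every $\ell_p$-norm and has no curvature. The faulty step is the first inequality of [1, Lemma 3]. It bounds the Euclidean moments of a random point of the $\ell_p$-sphere by constants, whereas the Euclidean norm of such a point is of order $d^{1/2-1/p}$.

The analysis of (1) uses the following quantities. For $z\in[-1,1]^{I^c}$, the *fibre* $(I,z)$ is the set of points $v$ of the cube with $v_{I^c}=z$. Define
$$\mu_I(s,z):=\mathbb E[F_s(V)\mid V_{I^c}=z],\qquad m_I(s,z):=\frac{\mathbb E[F_s(V)V_I\mid V_{I^c}=z]}{\mu_I(1-\mu_I)},$$
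with $m_I:=0$ when $\mu_I\in\{0,1\}$. With expectations taken over a uniform $z$, put
$$b_I:=\int\mathbb E[\mu_I(1-\mu_I)]\,ds=\tfrac12\,\mathbb E|g(V)-g(V^I)|,\qquad e_I:=\int\mathbb E\big[\mu_I(1-\mu_I)\|m_I\|_2^2\big]\,ds .$$
Let $X_I$ be the number of particles at $I$ in one sample. A leaf $\{i\}$ is written $i$.

**Lemma 2.** *Let $g$ be Borel with $|g|\le B$. Then $\mathbb EX_I=b_I/(2B)$, and $b_J\le b_I$ for $J\subset I$. Moreover,*
$$\mathbb E\|Y\|_2^2\le\frac1{2B}\Big(4\sum_{i=1}^db_i+\sum_Ie_I\Big), \tag{3}$$
$$\mathbb E\Big(1+\frac1D\Big)^{X_I}\le1+\frac2D\,\mathbb EX_I,\qquad \mathbb EX_I^2\le3D\,\mathbb EX_I . \tag{4}$$

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $g$ be $M_1$-Lipschitz for the $\ell_p$-norm, and put $a_I:=\big(\sum_{i\in I}\mathbb E|\partial_ig(V)|^q\big)^{1/q}$. Then*
$$b_i\le a_i,\qquad b_I\le4a_I,\qquad e_I\le a_I .$$
*Over any family of disjoint nodes, $\sum a_I^q\le M_1^q$. Consequently,*
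$$\sum_{i=1}^da_i\le M_1d^{1/p},\qquad \sum_Ia_I\le\sqrt2\,\kappa\,M_1d^{1/p}.$$

*Proof.* See Appendix C. ∎

The main result follows from these lemmas.

**Theorem 1.** *Assume (A1), and take $B=M_1d^{1/p}$. For every $t>0$ and $N\ge1$, the estimator (1) is unbiased for the surrogate, has cost at most $13\kappa N$, and satisfies*
$$\mathbb E\big\|\widehat{grad f}(x)-\widetilde{grad f}(x)\big\|_2^2\le72\,\kappa\,M_1^2\,\|G^{-1}\|_s^2\,\frac{d^{2/p}}N .$$
*If also (A2) holds and $t$ is as in Corollary 1, then*
$$\mathbb E\big\|\widehat{grad f}(x)-grad f(x)\big\|_2^2\le M_2^2h^2+72\,\kappa\,M_1^2\,\|G^{-1}\|_s^2\,\frac{d^{2/p}}N .$$

*Proof.* By (A1), $g$ is $M_1$-Lipschitz and $|g|\le B$. Lemmas 2 and 3 give
$$\mathbb E\|Y\|_2^2\le2+\kappa/\sqrt2\le2\kappa .$$
Multiplying by $36B^2\|G^{-1}\|_s^2/N$ and using Corollary 1 yields both MSE bounds.

A sample uses $f(x)$, two evaluations at the root, and four for each non-leaf particle. Its cost is at most
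$$3+4\sum_I\frac{b_I}{2B}\le3+8\sqrt2\,\kappa\le13\kappa .\qquad∎$$

**Remark 1.** For $p=2$, Theorem 1 gives the rate $d/N$ under the hypotheses of [1]. For $p\ge\log d$, it gives variance $O(\log d/N)$ at cost $O(N\log d)$.

For budgets below $d$, it pays to abandon nodes that hold few particles. The *pruned estimator* $\widehat{grad f}^{\,\mathrm{pr}}(x)$ modifies (1) in two ways.

1. Set $B:=2M_1\sqrt D$ and draw one uniform point $V_0$. Replace $g$ by $\bar g$, the function $g-g(V_0)$ clipped to $[-B,B]$.
2. Run the $N$ samples together, depth by depth. Whenever a node, leaf or not, holds fewer than $\Lambda:=24D^2$ particles in total, discard them.

**Theorem 2.** *Assume (A1), and let $1\le n\le d$. Either the pruned estimator with a suitable $N=N(n,d,p)$, or the zero estimator when $n<CD^3$, has cost at most $n$ and satisfies*
$$\mathbb E\big\|\widehat{grad f}^{\,\mathrm{pr}}(x)-\widetilde{grad f}(x)\big\|_2^2\le C\,M_1^2\,\|G^{-1}\|_s^2\Big(\frac{D^3}n\Big)^{1-2/p}$$
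*for every $t>0$.*

*Proof.* See Appendix D. ∎

Thus, for every $p>2$, the dimension enters only through a logarithm.

### 3.3. Optimality of the rates

Let $\mathcal F_p$ be the class of functions on $\mathbb R^d$ that are $M_1$-Lipschitz for the $\ell_p$-norm. Let $\mathcal R_p(n)$ be the minimax MSE for estimating $\widetilde{grad f}(x)$ over $\mathcal F_p$. The infimum is over all estimators of cost at most $n$ on $\mathcal F_p$. They may be biased, and may evaluate $f$ exactly at arbitrary points.

**Theorem 3.** *For each integer $k\ge1$ there are $c_k,d_k>0$ with the following property. If $d\ge d_k$, $1\le n\le d^k$ and $G$ is invertible, then for all $p\in[2,\infty]$ and $t>0$,*
$$\mathcal R_p(n)\ge c_k\,\frac{M_1^2}{\|G\|_s^2}\,\frac{\min(n,d)^{2/p}}n .$$

*Proof.* See Appendix E. ∎

**Corollary 2.** *Let $G=\mathcal I$, $M_1=1$, $k\ge2$ and $d\ge d_k$.*

*(i) If $d\le n\le d^k$, then $\ c_k\,d^{2/p}/n\le\mathcal R_p(n)\le C\kappa^2d^{2/p}/n$.*

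*(ii) If $n\le d$, then $\ c_k\,n^{-(1-2/p)}\le\mathcal R_p(n)\le C(D^3/n)^{1-2/p}$.*

*(iii) If $n\le d$, every estimator of cost at most $n$ that is unbiased for the surrogate on $\mathcal F_p$ has worst-case variance at least $c_k\,d^{2/p}/n$.*

*Proof.* Points (i) and (ii) combine Theorems 1–3, with $N=\lfloor n/(13\kappa)\rfloor$ in (i). We may take $d_k$ large enough that $N\ge1$.

For (iii), average $j=\lceil d/n\rceil$ independent copies. This divides the variance by $j$, and (i) applies with the budget $jn\in[d,2d]$. ∎

For fixed $p<\infty$, the trade-off between cost and variance in Theorem 1 is therefore optimal at polynomial budgets.

## 4. Computational issues

Algorithm 1 runs in at most $D+1$ rounds of parallel evaluations once $f(x)$ is known. Each evaluation only has to decide on which side of a threshold $f$ lies. The samples are sparse: in Theorem 1, the expected number of non-zero entries of $Y$ is at most $\sum_ib_i/(2B)\le1/2$.

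Because no small steps are taken, high numerical precision is not required.

**Corollary 3.** *Assume (A1). Suppose the evaluations return $f+\xi$, where $\xi$ is a fixed Borel function with $|\xi|\le\delta\le tM_1d^{-1/q}$. With $B=3M_1d^{1/p}$, the estimator (1) has cost at most $C\kappa N$. Its MSE about $\widetilde{grad f}(x)$ is at most*
$$\|G^{-1}\|_s^2\Big(\frac{3\delta^2}{t^2}+C\,D\,M_1^2\,\frac{d^{2/p}}N\Big).$$

*Proof.* The perturbed function $g$ is bounded by $B$. By (2), its vector $\theta$ moves by at most $\sqrt3\,\delta/t$. Each $b_I$ increases by at most $\delta/t$, and there are fewer than $2d$ nodes. Hence $\sum_Ib_I\le C\kappa B$ and $\sum_ib_i\le B$. The first inequality bounds the cost. The second, together with (4), gives $\mathbb E\|Y\|_2^2\le4\sum_i\mathbb EX_i^2\le6D$. ∎

No numerical experiments are reported, and the constants have not been optimized.

## 5. Conclusion

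The rate $d^{2/p}/N$ cannot be reached by the linear estimator for which it was proposed. A branching search over level sets reaches it for every $\ell_p$-Lipschitz function, at every bandwidth, with no bias relative to the surrogate. For polynomial budgets, the minimax MSE is $\min(n,d)^{2/p}/n$, up to a factor $\kappa^2$ when $n\ge d$ and a power of $\log d$ when $n\le d$.

Whether those two factors can be removed is left open. The estimators are sequential, use an upper bound on $M_1$, and have a random number of evaluations. The lower bound concerns the surrogate over the whole Lipschitz class. For a function known to be nearly affine at the scale of the steps, compressed sensing or finite differences can do better.

## Appendix A. Proof of Lemma 1

The formula holds at the root by construction. Assume it holds at $I$, and let $J$ be a child of $I$. Write $\mu_I(v)$ for $\mu_I(s,v_{I^c})$, defined in Section 3.2.

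By the induction hypothesis, the upper points $u^+$ at $I$ have mean measure with density $F_s(v)(1-\mu_I(v))$ with respect to the law of $V$. The lower points have density $(1-F_s(v))\mu_I(v)$. The first trials therefore contribute
$$\mathbb E\big[(1-\mu_I(V))\,\varphi(V,V^J)\,F_s(V)(1-F_s(V^J))\big].$$
The pair $(V,V^J)$ is exchangeable, and $\mu_I(V^J)=\mu_I(V)$ because $J\subset I$. So the second trials contribute the same expression with $\mu_I(V)$ in place of $1-\mu_I(V)$. The two weights add up to one, which proves the formula at $J$.

At a leaf $i$, put $V'=V^{\{i\}}$. By exchangeability, $\mathbb E[F_s(V)F_s(V')(V_i-V_i')]=0$. By independence, $\mathbb E[F_s(V)V_i']=0$. Hence
$$\mathbb E_sY_i=\mathbb E\big[F_s(V)(1-F_s(V'))(V_i-V'_i)\big]=\mathbb E[F_s(V)V_i].\qquad∎$$

## Appendix B. Proof of Lemma 2

Lemma 1 with $\varphi=1$ gives $\mathbb EX_I=b_I/(2B)$. For $J\subset I$ we have $\mu_I=\mathbb E[\mu_J\mid V_{I^c}]$, so concavity gives
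$$\mathbb E[\mu_J(1-\mu_J)\mid V_{I^c}]\le\mu_I(1-\mu_I). \tag{5}$$
In particular, $b_J\le b_I$.

Fix $s$. On a fibre $(I,z)$ with $0<\mu_I<1$, call a random particle *fresh* if $u^+$ and $u^-$ are independent and uniform on the parts $\{g>s\}$ and $\{g\le s\}$ of the fibre. Three facts will be used.

**(F1)** By Lemma 1, the mean measure at $I$ is obtained by drawing $z$ uniformly, attaching the weight $\mu_I(1-\mu_I)$, and drawing a fresh particle on $(I,z)$.

**(F2)** The descendants of a fresh particle on $(I,z)$ have mean total output $m_I(s,z)$, and their mean number at any given node is at most one. To see this, apply Lemma 1 to the restriction of $g$ to the fibre and to the subtree rooted at $I$. Divide by the probability $\mu_I(1-\mu_I)$ that the initial pair is kept, and use (5).

**(F3)** For a fresh particle and one fixed child $J$, the two trials, with their descendants, are independent. Indeed, one uses only $u^+$ and the other only $u^-$. Moreover, given that a trial succeeds and given the fibre of its offspring, that offspring is fresh. For the first trial, conditioning on $u^+_{J^c}$ leaves $u^+$ uniform on the upper part of the new fibre. The point $w$ is independently uniform on that fibre, and success conditions it on the lower part. The second trial is symmetric.

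**Proof of (3).** Outputs at different leaves are orthogonal, and each output has squared norm at most $4$. Two distinct particles at the same leaf have a last common ancestor. They descend from its two trials for one and the same child $J$.

For a particle and a child $J$, let $Y'$ and $Y''$ be the total outputs descending from these two trials. Then
$$\|Y\|_2^2\le4\sum_iX_i+\sum_{\text{particles}}\ \sum_{\text{children }J}2\langle Y',Y''\rangle .$$
For a fresh parent, (F3) gives
$$2\,\mathbb E\langle Y',Y''\rangle=2\langle\mathbb EY',\mathbb EY''\rangle\le\|\mathbb EY'\|_2^2+\|\mathbb EY''\|_2^2 .$$
By (F2) and (F3), $\mathbb EY'=\mathbb E[\mathbf 1_{\text{success}}\,m_J]$, where $m_J$ is evaluated on the fibre of the offspring. The same holds for $Y''$. By Jensen's inequality, the right side is at most the expected sum of $\|m_J\|_2^2$ over the offspring at $J$.

Now sum over the parents using (F1), and then apply (F1) at $J$. The total contribution of $J$ is at most $\mathbb E[\mu_J(1-\mu_J)\|m_J\|_2^2]$. Integration against $ds/(2B)$ gives (3).

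**Proof of (4).** Put $\lambda=1/D$, $\lambda_0=\lambda$ and $\lambda_j=\lambda_{j-1}+\lambda_{j-1}^2/4$. By induction, $\lambda_j\le\lambda+j\lambda^2\le2\lambda$ for $j\le D$.

Consider a fresh particle $j$ generations above $I$, and let $X$ be its number of descendants at $I$. We claim that
$$\mathbb E(1+\lambda)^X\le1+\lambda_j\,\mathbb EX .$$
For $j=0$ we have $X=1$, and the claim holds. For $j\ge1$, let $\chi',\chi''$ be the mean contributions to $X$ of the two trials for the child containing $I$. By (F2), $\chi'+\chi''=\mathbb EX\le1$, so $\chi'\chi''\le\mathbb EX/4$. By (F3) and induction,
$$\mathbb E(1+\lambda)^X\le(1+\lambda_{j-1}\chi')(1+\lambda_{j-1}\chi'')\le1+\lambda_j\,\mathbb EX .$$

Given $s$, the root is either empty or holds one fresh particle. This proves the first part of (4). Finally, $(1+\lambda)^X\ge1+\lambda X+\lambda^2X(X-1)/2$. Hence $\mathbb EX_I(X_I-1)\le2D\,\mathbb EX_I$, which gives the second part. ∎

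## Appendix C. Proof of Lemma 3

**The sums.** By Rademacher's theorem, $\|\nabla g\|_q\le M_1$ almost everywhere. So $\sum a_I^q\le M_1^q$ over disjoint nodes. Hölder's inequality bounds $\sum a_I$ by $M_1d^{1/p}$ over the leaves, and by $M_12^{j/p}$ over the nodes of depth $j$. Since $1-2^{-1/p}\ge1/(2p)$ and $2^D\le2d$,
$$\sum_{j=0}^D2^{j/p}\le\kappa\,2^{D/p}\le\sqrt2\,\kappa\,d^{1/p}.$$

**The bounds on $b_I$.** Let $\mathbb E_I$ denote averaging over the coordinates in $I$. The oscillation of $g$ along coordinate $i$ is at most $2\,\mathbb E_i|\partial_ig|$. Hence
$$b_i\le a_i,\qquad \mathbb E|g-\mathbb E_ig|^q\le2^qa_i^q .$$
Given $V_{I^c}$, reveal the coordinates in $I$ one at a time. This writes $g-\mathbb E_Ig$ as a sum of martingale differences $\Delta_i$, each a conditional expectation of $g-\mathbb E_ig$. For $1\le q\le2$, the von Bahr–Esseen inequality [21] states that $\mathbb E|\sum\Delta_i|^q\le2\sum\mathbb E|\Delta_i|^q$. Therefore
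$$b_I\le\mathbb E|g-\mathbb E_Ig|\le2^{1+1/q}a_I\le4a_I .$$

**The bound on $e_I$.** Work on a fixed fibre $(I,z)$, and abbreviate $\mu(s)$ and $m(s)$. Since $\mathbb EV_I=0$, for $0<\mu(s)<1$ we have
$$m(s)=\mathbb E[V_I\mid g>s]-\mathbb E[V_I\mid g\le s].$$
In particular, $\|m(s)\|_\infty\le2$.

Let $E$ be an event of positive probability and $y=\mathbb E[V_I\mid E]$. Jensen's inequality and $\mathbb Ee^{\lambda V_i}\le e^{\lambda^2/6}$ give
$$e^{3\|y\|_2^2}\le\mathbb E\big[e^{3\langle y,V_I\rangle}\mid E\big]\le\frac{e^{3\|y\|_2^2/2}}{\mathbb P(E)}.$$
This is the level-one inequality $\|y\|_2^2\le\frac23\log(1/\mathbb P(E))$. It follows that
$$\|m(s)\|_2^2\le\frac43\Big(\log\frac1{\mu(s)}+\log\frac1{1-\mu(s)}\Big). \tag{6}$$

Let $\Omega$ be the event that $g(V)$ is not an atom of the law of $g$ on the fibre. There are countably many atoms, and the gradient of a Lipschitz function vanishes almost everywhere on each level set. So $\partial_ig=0$ almost everywhere outside $\Omega$, for $i\in I$.

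On $\Omega$, the numbers $\mu(g(V))$ and $1-\mu(g(V))$ equal $\mathbb P(g\ge s)$ and $\mathbb P(g\le s)$ evaluated at $s=g(V)$. Each of these two random variables is stochastically at least uniform on $[0,1]$. Thus (6) gives
$$\mathbb E\big[\mathbf 1_\Omega\|m(g(V))\|_2^2\big]\le8/3\le4 .$$
Together with $\|m\|_\infty\le2$, this yields, for $p<\infty$,
$$\mathbb E\big[\mathbf 1_\Omega\|m(g(V))\|_p^p\big]\le2^p . \tag{7}$$

For $i\in I$, let $\Phi_i(y)=\int_{-\infty}^ym(s)_i\,ds$. The integrand is bounded, Borel and compactly supported. The chain rule for Lipschitz functions [22] gives $\partial_i[\Phi_i(g)]=m(g)_i\,\partial_ig$ almost everywhere. By Fubini's theorem and integration by parts,
$$\int\mu(1-\mu)\|m\|_2^2\,ds=\sum_{i\in I}\mathbb E[V_i\Phi_i(g(V))]=\sum_{i\in I}\mathbb E\Big[\frac{1-V_i^2}2\,\mathbf 1_\Omega\,m(g(V))_i\,\partial_ig(V)\Big].$$
Average over $z$ and apply Hölder's inequality. Use (7) if $p<\infty$, and $\|m\|_\infty\le2$ if $p=\infty$. The result is $e_I\le\frac12\cdot2\cdot a_I$. ∎

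## Appendix D. Proof of Theorem 2

It suffices to treat $G=\mathcal I$. Put $K=cn/D^3$, where $c\le1$ is fixed below.

Integration by parts gives $\theta_i=\frac32\mathbb E[(1-V_i^2)\partial_ig]$, so $\|\theta\|_2\le\|\theta\|_q\le\frac32M_1$. The zero estimator therefore suffices if $K<1$. Otherwise, take
$$N=\big\lceil B\Lambda K^{1/q}/M_1\big\rceil,\qquad \tau=B\Lambda/N .$$
Then $\frac12M_1K^{-1/q}\le\tau\le M_1K^{-1/q}$.

**Clipping.** The function $g$ is $M_1$-Lipschitz for the Euclidean norm, and $V$ is a $1$-Lipschitz image of a standard Gaussian vector. Gaussian concentration gives
$$\mathbb P(|g(V)-g(V_0)|>y)\le2e^{-y^2/(4M_1^2)} .$$
Let $\bar\theta=3\,\mathbb E[\bar g(V)V\mid V_0]$. By (2),
$$\mathbb E\|\bar\theta-\theta\|_2^2\le3\,\mathbb E\big(|g(V)-g(V_0)|-B\big)_+^2\le24M_1^2e^{-D}\le24M_1^2/d. \tag{8}$$
From now on, condition on $V_0$. Lemmas 1–3 apply to $\bar g$, and $b_I$ refers to $\bar g$.

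**Particle counts.** Couple the pruned process with the unpruned one. In the latter, let $Z_I$ be the total count at $I$, and let $\hat\theta$ be the estimate (1). The pruned estimate $\check\theta_i$ equals $\hat\theta_i$ if $Z_I\ge\Lambda$ for all nodes $I\ni i$, and equals $0$ otherwise. By Lemma 2, $\mathbb EZ_I=\Lambda b_I/(2\tau)$. Put $\lambda=1/D$.

Suppose $b_I\le\tau/4$. By (4),
$$\mathbb Ee^{\lambda Z_I/2}\le\mathbb E(1+\lambda)^{Z_I}\le e^{2\lambda\mathbb EZ_I}\le e^{\lambda\Lambda/4}.$$
For $y\ge\Lambda$ we have $y^2\le\Lambda^2e^{\lambda(y-\Lambda)/2}$, because $\lambda\Lambda\ge4$. Hence
$$\mathbb E\big[Z_I^2\,\mathbf 1\{Z_I\ge\Lambda\}\big]\le\Lambda^2e^{-6D}. \tag{9}$$

Suppose $b_I\ge4\tau$, so that $\mathbb EZ_I\ge2\Lambda$. Chernoff's method with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, followed by (4), gives
$$\mathbb P(Z_I<\Lambda)\le\exp\Big(-\frac{(\mathbb EZ_I)^2}{8N\,\mathbb EX_I^2}\Big)\le\exp\Big(-\frac{\mathbb EZ_I}{24D}\Big)\le e^{-2D}. \tag{10}$$

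**Cost.** The cost is at most $2+2N+4\sum_I\mathbb E[Z_I\mathbf 1\{Z_I\ge\Lambda\}]$. By (9), the nodes with $b_I\le\tau/4$ contribute at most $\Lambda$ to this sum. By Lemma 3, the other nodes contribute at most
$$\frac{\Lambda}{2\tau}\Big(\frac4\tau\Big)^{q-1}\sum_Ib_I^q\le C\Lambda D\Big(\frac{M_1}\tau\Big)^q\le CD^3K .$$
Also $N\le CD^3K$. The cost is thus at most $n$ when $c$ is small enough.

**Error.** We have $|\hat\theta_i|\le12\tau Z_i/\Lambda$ and $\mathbb E\hat\theta_i=\bar\theta_i$, so $|\bar\theta_i|\le6b_i$. By (4),
$$\operatorname{Var}\hat\theta_i\le144B^2\,\mathbb EX_i^2/N\le9\tau b_i .$$
There are three cases for $\mathbb E(\check\theta_i-\bar\theta_i)^2$.

- If $b_i\le\tau/4$, it is at most $72b_i^2+288\tau^2e^{-6D}$, by (9).
- If $\tau/4<b_i<4\tau$, it is at most $9\tau b_i+36b_i^2$.
- If $b_i\ge4\tau$, every node $I\ni i$ has $b_I\ge4\tau$. By (10), the coordinate is pruned with probability at most $(D+1)e^{-2D}\le1/d$. The error is at most $9\tau b_i+36b_i^2/d$.

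Now $\min(b^2,\tau b)\le b^q\tau^{2-q}$ and $\sum_ib_i^q\le M_1^q$. Summing over $i$ gives
$$\mathbb E\|\check\theta-\bar\theta\|_2^2\le CM_1^q\tau^{2-q}+CM_1^2/d\le CM_1^2K^{-(1-2/p)},$$
where the last step uses $1\le K\le d$. Combining this with (8) completes the proof. ∎

## Appendix E. Proof of Theorem 3

Since $\|G^{-1}y\|_2\ge\|y\|_2/\|G\|_s$, take $G=\mathcal I$. We may assume that $n$ and $d_k$ are integers. Constants $C_k$ depend only on $k$. Put
$$r=\min\{d,\max(n,d_k)\},\qquad n'=48\max(n,r),\qquad \Delta=\frac{r^2}{2n'}.$$
Then $r\ge d_k$, $\ r\ge\min(n,d)$, $\ n'\le48r^k$ and $n'\le48d_kn$. All functions below depend on the first $r$ coordinates only, so we work in $\mathbb R^r$.

**A random function.** Let $a\sim\mathcal N(0,(r/n')\mathcal I)$. Let $T$ be an independent tensor of order $2k+1$ with independent standard Gaussian entries. Define $g(0)=0$ and
$$g(v)=\langle a,v\rangle+\langle T,\,v\otimes u(v)\otimes u(v)\rangle,\qquad u(v)=(v/\|v\|_2)^{\otimes k}.$$

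Let $\|T\|$ be the supremum of $T$ over products of unit vectors. Differentiation shows that the Euclidean Lipschitz constant of $g$ is at most $\|a\|_2+(4k+1)\|T\|$. Using nets of mesh $1/(4k+2)$, $\|T\|$ is at most twice a maximum of $e^{C_kr}$ standard Gaussian variables. So $\mathbb E\|T\|\le C_k\sqrt r$.

By Markov's inequality, there is $L_k$ such that $g$ is $L_k\sqrt r$-Lipschitz with probability at least $47/48$. On that event, the function defined by
$$f(x+tv)=t\gamma\,g(v),\qquad \gamma=\frac{M_1}{L_k\,r^{1-1/p}},$$
belongs to $\mathcal F_p$.

Its surrogate is $\gamma(a+\eta)$, where $\eta$ is the contribution of $T$. With $V'$ an independent copy of $V$,
$$\mathbb E\|\eta\|_2^2=9\,\mathbb E\,\frac{\langle V,V'\rangle^{2k+2}}{\|V\|_2^{2k}\|V'\|_2^{2k}}\le9r^2\,\mathbb E\Big\langle\frac V{\|V\|_2},\frac{V'}{\|V'\|_2}\Big\rangle^{2k+2}\le C_kr^{1-k}.$$
The last step holds because $\langle V/\|V\|_2,V'\rangle$ is sub-Gaussian with an absolute constant, and $\mathbb P(\|V'\|_2^2<r/6)\le e^{-r/18}$ by Hoeffding's inequality. Since $\Delta\ge r^{2-k}/96$, a large enough $d_k$ ensures
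$$\mathbb P(\|\eta\|_2^2>\Delta/8)\le1/48. \tag{11}$$

**Information in $n'$ evaluations.** Fix non-zero points $v_1,\dots,v_{n'}$ and vectors $w_1,\dots,w_{n'}\in\mathbb R^r$. Set
$$H=\sum_j\big(w_j\otimes u(v_j)\big)\big(v_j\otimes u(v_j)\big)^{\mathsf T},\qquad \zeta=\sum_j\langle w_j,v_j\rangle .$$
Then $H$ has rank at most $n'$ and trace $\zeta$. Also
$$\|H\|_F^2=\sum_{j,l}\langle w_j,w_l\rangle\langle v_j,v_l\rangle\langle u(v_j),u(v_l)\rangle^2,$$
which is the mean square of the contribution of $T$ to $\sum_jw_jg(v_j)$. Consequently,
$$\mathbb E\Big\|a-\sum_jw_jg(v_j)\Big\|_2^2=\frac r{n'}\Big\|\mathcal I-\sum_jw_jv_j^{\mathsf T}\Big\|_F^2+\|H\|_F^2\ge\frac{(r-\zeta)^2+\zeta^2}{n'}\ge\Delta .$$
For jointly Gaussian variables the best predictor is linear. So the conditional covariance of $a$, given any $n'$ values of $g$, has trace at least $\Delta$.

The same holds for sequentially chosen points. Given the internal randomness and the past values, the next point is fixed. By induction, the posterior is the Gaussian law obtained by treating the realized points as fixed.

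**Conclusion.** Take an estimator of cost at most $n$ on $\mathcal F_p$. Stop it after $n'$ evaluations, returning zero if it has not finished. Write the first $r$ coordinates of its output as $\gamma\hat a$.

Given the data and the internal randomness, $W=\hat a-a$ is Gaussian and $\mathbb E\|W\|_2^2\ge\Delta$. Every Gaussian vector satisfies $\mathbb E\|W\|_2^4\le3(\mathbb E\|W\|_2^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P\big(\|\hat a-a\|_2^2\ge\Delta/2\big)\ge1/12 .$$

Exclude three events, each of probability at most $1/48$:

- $f\notin\mathcal F_p$;
- $f\in\mathcal F_p$ but the estimator was stopped early (by Markov's inequality);
- the event in (11).

With probability at least $1/48$, therefore, $f\in\mathcal F_p$ and the original estimator has error at least
$$\gamma\big(\sqrt{\Delta/2}-\sqrt{\Delta/8}\big)=\gamma\sqrt{\Delta/8}.$$
It follows that
$$\mathcal R_p(n)\ge\frac{\gamma^2\Delta}{384}=\frac{M_1^2\,r^{2/p}}{768\,L_k^2\,n'}\ge c_kM_1^2\,\frac{\min(n,d)^{2/p}}n.\qquad∎$$
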